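\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\oz}{{\bar z}}
\newcommand{\hD}{{\hat\Delta}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\onehalfspacing
\title{A short proof of the equilibrium theorem for a reputation game on cyber-security}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Choi found an explicit Markov equilibrium of a game between an attacker with bounded intensity and a defender who pays for false alarms. They showed that it is unique among Markov equilibria with smooth value functions, up to the intensity prescribed above the stopping threshold. We give a short, self-contained proof of their theorem, by observing that the game has the same best responses as a zero-sum game. One function then verifies both strategies, and uniqueness follows from a chain of four inequalities. The proof needs no smoothness assumption on the value functions. It also shows that, for each prior in $(0,1)$, all Nash equilibria in pure strategies adapted to the public signal produce the same play.
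\end{abstract}

\section{Introduction}

An intruder who steals data over many months must hide among ordinary users. Stealing faster raises her income, but it also makes her easier to detect. The security manager, in turn, has to decide when noisy evidence justifies blocking an account that may be innocent.

Han and Choi \cite{HC} model this conflict as a continuous-time reputation game. Their main result \cite[Theorem 3.1]{HC} gives a Markov equilibrium in closed form. It also states that, among Markov equilibria with twice differentiable value functions, the stopping set and the attack intensity up to the stopping threshold are unique. Their proof, which is the only earlier one we know, has three parts. They solve a coupled free boundary problem for the two value functions and assert that its solution is unique. They verify that this solution gives an equilibrium. Finally, they exclude disconnected stopping sets by a four-step analysis of the coupled equations, which relies on smooth fit.

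Several related games have been studied. Anderson and Smith \cite{AS} solve a competitive deception game with bounded intensities and Brownian monitoring, and \cite{HCCLW} is another study of stealthy cyber-attacks. Ekstr\"om, Lindensj\"o and Olofsson \cite{ELO} construct equilibria of a fraud detection game with unbounded intensities and a stopping cost that is paid against both types. They also work with one differential equation for each player. In a stopping game with costly mimicking, Ekmekci et al.\ \cite{EGMSW} prove uniqueness among smooth Markov equilibria.

Our proof starts from a simple observation. The defender pays for a false alarm only when the suspect is innocent, so the attacker cannot influence this part of his cost. The rest of his cost is proportional to her profit. Equilibria are therefore the saddle points of a single functional. Its value is an explicit function $G$ of the prior odds, and the attacker's value is $G'$. To prove uniqueness, we test an arbitrary equilibrium against one deviation for each player. We never study the value functions or the stopping set of that equilibrium. The coupled system, the uniqueness of its solution, the necessity of smooth fit and the connectedness argument all drop out, and the conclusion is stronger.

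The general ideas that we apply are known. Strategically zero-sum games are studied by Moulin and Vial \cite{MV}, and the interchangeability of saddle points is classical. That the informed player controls the martingale of beliefs, and that the payoffs of her types are read from a tangent to the value, goes back to Aumann and Maschler \cite{AM}; see \cite{AS,CR} for continuous time. De Angelis, Ekstr\"om and Glover \cite{DEG} use the posterior odds under the law of one type as the state variable of a stopping game, and Bodnariu and Lindensj\"o \cite{BL} treat hidden controls by a change of measure. Our contribution is the proof that these ideas yield for the game of \cite{HC}. It uses only textbook stochastic calculus.

Section 2 recalls the game. Section 3 reduces it to a zero-sum game, constructs $G$ and states the theorem. Section 4 proves the theorem, and Section 5 comments on the scope of the argument.

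\section{The Model}

We recall the model of \cite{HC}. Fix constants $M,\sigma,r,l>0$. A suspect is an attacker ($\theta=1$) with probability $q_0$, and is otherwise innocent ($\theta=0$). The defender sees only the public signal
\begin{equation}\label{Y}
dY_t=\theta\Delta_t\,dt+\sigma\,dW_t,\qquad Y_0=0,
\end{equation}
where $W$ is a standard Brownian motion. Play ends at the latest at an exponential time $T$ of rate $r$, and $\theta,W,T$ are independent.

A strategy of the attacker is a $[0,M]$-valued process $\Delta$ that is progressively measurable for the filtration $(\FF^Y_t)_{t\ge0}$ of $Y$. A strategy of the defender is a stopping time $\tau\in[0,\infty]$ of this filtration. Both are functionals of the path of $Y$, and a player's functional stays fixed when the opponent deviates. The attacker maximizes the first of the following quantities, and the defender minimizes the second:
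\begin{equation}\label{payoffs}
\Pi(\Delta,\tau):=\E\Big[\int_0^{T\wedge\tau}\Delta_t\,dt\,\Big|\,\theta=1\Big],\qquad
C(\Delta,\tau):=\E\Big[\theta\int_0^{T\wedge\tau}\Delta_t\,dt+l\,1_{\{\theta=0,\,\tau<T\}}\Big].
\end{equation}
A pair of mutual best responses is called a \emph{Nash equilibrium} for the prior $q_0$.

Let $\PP^0$ be the law of $\sigma W$, that is, of $Y$ given $\theta=0$. Since $\Delta$ is bounded, Girsanov's theorem \cite[Section 3.5]{KS} shows that \eqref{Y} with $\theta=1$ has a weak solution, whose law $\PP^\Delta$ is determined by
\[
\frac{d\PP^\Delta}{d\PP^0}\Big|_{\FF_t^Y}=L^\Delta_t:=\exp\Big(\frac1{\sigma^2}\int_0^t\Delta_s\,dY_s-\frac1{2\sigma^2}\int_0^t\Delta_s^2\,ds\Big),\qquad t<\infty .
\]
All these laws have the same null sets on finite horizons, and ``almost surely'' refers to these null sets. For $q_0\in(0,1)$, put $z_0:=q_0/(1-q_0)$. By Bayes' rule, the posterior odds of $\theta=1$ under the strategy $\Delta$ are $Z^\Delta:=z_0L^\Delta$. This is a positive $\PP^0$-martingale, and
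\begin{equation}\label{ZDelta}
dZ^\Delta_t=\sigma^{-2}Z_t^\Delta\Delta_t\,dY_t,\qquad Z_0^\Delta=z_0.
\end{equation}

Given a Lipschitz function $\alpha:[0,1]\to[0,M]$, write $\beta(z):=\alpha(\frac z{1+z})$. The map $z\mapsto z\beta(z)$ is Lipschitz on $[0,\infty)$, so
\begin{equation}\label{Z}
dZ_t=\sigma^{-2}Z_t\,\beta(Z_t)\,dY_t,\qquad Z_0=z_0,
\end{equation}
has a pathwise unique solution, which is a functional of $Y$. By \eqref{ZDelta}, the \emph{suspicion level} $q_t:=Z_t/(1+Z_t)$ is the only continuous process that equals $\PP(\theta=1\,|\,\FF_t^Y)$ when $\Delta_t=\alpha(q_t)$. The defender cannot see deviations, so he uses \eqref{Z} whatever the attacker does. By It\^o's formula, this is the updating rule $dq_t=\sigma^{-2}q_t(1-q_t)\alpha(q_t)(dY_t-q_t\alpha(q_t)dt)$ of \cite{HC}. If $q_0\in\{0,1\}$, then $q_t\equiv q_0$, and $\Pi$ is still computed under $\PP^\Delta$.

\begin{definition}[\cite{HC}]\label{def}
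Let $S\subset[0,1]$ be closed, let $\alpha:[0,1]\to[0,M]$ be Lipschitz, and put $\tau_S:=\inf\{t\ge0:q_t\in S\}$. Then $((q_t)_{t\ge0},S,\alpha)$ is a Markov equilibrium if, for every prior $q_0\in[0,1]$:

(1) (Consistency) $q_t=\PP(\theta=1\,|\,\FF^Y_t)$ when $\Delta_t=\alpha(q_t)$.

(2) (Attacker's optimality) $(\alpha(q_t))_{t\ge0}$ maximizes $\Pi(\,\cdot\,,\tau_S)$ over all strategies.

(3) (Defender's optimality) $\tau_S$ minimizes $C((\alpha(q_t))_{t\ge0},\,\cdot\,)$ over all stopping times.
\end{definition}

\section{Equilibrium Analysis}

\subsection{Derivation of a Single Differential Equation}

Let $q_0\in(0,1)$. Integrating out $T$ and changing measure at each fixed $t$, we obtain
\[
\Pi(\Delta,\tau)=\E^\Delta\Big[\int_0^\tau e^{-rt}\Delta_t\,dt\Big]=\E^0\Big[\int_0^\tau e^{-rt}L^\Delta_t\Delta_t\,dt\Big].
\]
Hence $J:=C/(1-q_0)$ is given by
\begin{equation}\label{J}
J(\Delta,\tau)=z_0\,\Pi(\Delta,\tau)+l\,\E^0[e^{-r\tau}]=\E^0\Big[\int_0^\tau e^{-rt}Z_t^\Delta\Delta_t\,dt+l\,e^{-r\tau}\Big].
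\end{equation}
Here and below, terms with a factor $e^{-r\tau}$ vanish on $\{\tau=\infty\}$. The term $l\,\E^0[e^{-r\tau}]$ does not depend on $\Delta$. Therefore, \emph{the attacker maximizes $J$ and the defender minimizes $J$}.

We will evaluate $J$ by applying It\^o's formula to a function $G$ of the odds. In view of \eqref{ZDelta} and \eqref{J}, the relevant drift is
\begin{equation}\label{H}
H(z,\delta):=z\delta+\frac{z^2\delta^2}{2\sigma^2}\,G''(z)-rG(z).
\end{equation}

This paragraph only motivates the choice of $G$. One expects $\max_{\delta\in[0,M]}H(z,\delta)=0$ below a threshold, with $G=l$ and $G'=0$ at the threshold. Where the maximizer is $M$, this is an Euler equation, which is solved by powers of $z$. Where the maximizer is interior, the equation reads $GG''=-\sigma^2/(2r)$, which integrates to $G=l\exp(-r(G')^2/\sigma^2)$.

To write down the solution, we keep the notation of \cite{HC}:
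\begin{gather*}
\varphi(x):=\tfrac2{\sqrt\pi}\int_0^xe^{-t^2}dt,\qquad
a:=\tfrac12\Big(\sqrt{1+\tfrac{8r\sigma^2}{M^2}}-1\Big),\qquad
b:=\tfrac{(1-a)M}{2\sigma\sqrt r},\\
c:=\tfrac{2\sigma\sqrt r\,e^{-b^2}}{M\sqrt\pi}+\varphi(b),\qquad
q^*:=\tfrac{p(c-\varphi(b))}{c-p\,\varphi(b)},\qquad
y(q):=\varphi^{-1}\big(\tfrac{c(p-q)}{p(1-q)}\big).
\end{gather*}
The quantities $b,c,q^*,y$ are used only in Case II below. From now on, $p$ and $\alpha$ denote the following threshold and intensity:
\begin{equation}\label{palpha}
\begin{aligned}
&\text{Case I, }\ \tfrac{r\sigma^2}{M^2}\ge1:&& p=\tfrac{(1+a)rl}{(1+a)rl+aM},&&\alpha(q)=M\quad\text{for }q\in[0,1];\\
&\text{Case II, }\ \tfrac{r\sigma^2}{M^2}<1:&& p=\tfrac{c\,l\sqrt{\pi r}}{c\,l\sqrt{\pi r}+\sigma},&&
\alpha(q)=\begin{cases}M&\text{for }q\in[0,q^*],\\
\frac{2p(1-q)\sigma\sqrt r}{c\sqrt\pi\,(1-p)q}\,e^{-y(q)^2}&\text{for }q\in(q^*,p),\\
\frac{2\sigma\sqrt r}{c\sqrt\pi}&\text{for }q\in[p,1].\end{cases}
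\end{aligned}
\end{equation}
Since $a(1+a)=2r\sigma^2/M^2$, we have $a\ge1$ in Case I. In Case II, we have $0<a<1$, so $b>0$ and $c>\varphi(b)>0$.

These formulas are simpler in terms of the odds. Put $\oz:=p/(1-p)$, and define $z^*$ and $\kappa$ as follows:
\begin{equation}\label{odds}
\begin{aligned}
&\text{Case I:}&&\oz=\tfrac{(1+a)rl}{aM},&&z^*:=\oz,&&\kappa:=\tfrac2{1+a};\\
&\text{Case II:}&&\oz=\tfrac{c\,l\sqrt{\pi r}}{\sigma},&&z^*:=\tfrac{q^*}{1-q^*}=\oz\big(1-\tfrac{\varphi(b)}c\big)=\tfrac{2rl}M\,e^{-b^2},&&\kappa:=1.
\end{aligned}
\end{equation}
In Case II, the function $\eta(z):=y(\frac z{1+z})=\varphi^{-1}(c(1-z/\oz))$ is smooth on $[z^*,\oz]$ and decreases from $b$ to $0$. On $(z^*,\oz)$, the value of $\oz$ gives
\begin{equation}\label{eta}
\eta'(z)=-\frac{\sigma}{2l\sqrt r}\,e^{\eta(z)^2},\qquad \beta(z)=\frac{2rl}{z}\,e^{-\eta(z)^2}.
\end{equation}
In both cases, we set $k(z):=\kappa\,(z/z^*)^a$ and
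\begin{equation}\label{G}
G(z):=\begin{cases}
\frac{Mz}r\big(1-\frac12k(z)\big)&\text{for }0\le z<z^*,\\
l\,e^{-\eta(z)^2}&\text{for }z^*\le z<\oz,\\
l&\text{for }z\ge\oz.
\end{cases}
\end{equation}
The middle interval is empty in Case I. We define $H$ by \eqref{H}, with the convention $G''(\oz):=0$.

\begin{proposition}\label{solution}
The function $\alpha$ is Lipschitz with values in $(0,M]$, and the following hold.

(1) $G$ is concave and belongs to $C^1([0,\infty))\cap C^3((0,\oz))$. The functions $G'(z)$, $zG'(z)$ and $z^2G''(z)$ are bounded, and $0\le G<l$ on $[0,\oz)$.

(2) For $z\in(0,\oz)$ and $\delta\in[0,M]$, we have $H(z,\delta)\le0$, with equality if and only if $\delta=\beta(z)$.

(3) For $z\ge\oz$, we have $H(z,\beta(z))>0$.
\end{proposition}

\begin{proof}
On $(0,z^*)$, we have $0<k\le1$, and $a(1+a)=2r\sigma^2/M^2$ gives
\begin{equation}\label{lower}
G'=\frac Mr\Big(1-\frac{1+a}2\,k\Big),\qquad G''=-\frac{\sigma^2k}{Mz},\qquad H(z,\delta)=-z(M-\delta)\Big(1-k\,\frac{M+\delta}{2M}\Big).
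\end{equation}
On $(z^*,\oz)$, \eqref{eta} gives $\beta=2rG/z$ and
\begin{equation}\label{middle}
G'=\frac{\sigma}{\sqrt r}\,\eta,\qquad G''=-\frac{\sigma^2}{2rG},\qquad H(z,\delta)=-\frac{z^2(\delta-\beta)^2}{4rG}.
\end{equation}
As $z\uparrow\oz$, we have $k\to\frac2{1+a}$ in Case I and $\eta\to0$ in Case II. In both cases, $G\to l$ and $G'\to0$. At $z^*$ in Case II, we have $k=1$ and $\eta=b$, so the two pieces share the values
\[
G=\frac{Mz^*}{2r}=l\,e^{-b^2},\qquad G'=\frac{(1-a)M}{2r}=\frac{\sigma b}{\sqrt r},\qquad G''=-\frac{\sigma^2}{Mz^*}.
\]
Thus $G\in C^1([0,\infty))\cap C^2((0,\oz))$, and $G''<0$ on $(0,\oz)$. Together with \eqref{lower} and \eqref{middle}, this proves (2), and it proves (1) except for the third derivative at $z^*$ in Case II.

In Case II, $2rG(z)/z$ is nonincreasing, because $G$ is concave and $G(0)=0$. It equals $M$ at $z^*$ and $2rl/\oz=2\sigma\sqrt r/(c\sqrt\pi)$ at $\oz$. Hence $\alpha$ is continuous with values in $(0,M]$. It is Lipschitz because it is smooth on $[q^*,p]$ and constant on either side. In Case I, $\alpha\equiv M$.

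By (2), each point $(z,\beta(z))$ with $z\in(0,\oz)$ maximizes $H$ on $(0,\oz)\times[0,M]$. So the partial derivative $H_z$ vanishes there if $z\ne z^*$:
\begin{equation}\label{envelope}
H_z(z,\beta)=\beta+\frac{z\beta^2}{\sigma^2}\,G''+\frac{z^2\beta^2}{2\sigma^2}\,G'''-rG'=0,\qquad\beta=\beta(z).
\end{equation}
This expresses $G'''$ through functions that are continuous on $(0,\oz)$. Hence $G\in C^3((0,\oz))$, and \eqref{envelope} holds on all of $(0,\oz)$.

Finally, for $z\ge\oz$ we have $H(z,\beta(z))=z\beta(\oz)-rl$. This is positive, since $\oz\beta(\oz)$ equals $\frac{1+a}a\,rl$ in Case I and $2rl$ in Case II.
\end{proof}

\subsection{Characterization of the Unique Equilibrium}

Let $Z$ and $q_t=Z_t/(1+Z_t)$ be given by \eqref{Z}, with $\alpha$ as in \eqref{palpha}. The candidate strategies are
\[
\hD_t:=\alpha(q_t),\qquad \tau_p:=\inf\{t\ge0:q_t\ge p\}.
\]

\begin{theorem}\label{main}
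Let $M,\sigma,r,l>0$, and let $p$ and $\alpha$ be given by \eqref{palpha}.

(1) The triplet $((q_t)_{t\ge0},[p,1],\alpha)$ is a Markov equilibrium. For a prior $q\in[0,1)$, the attacker's profit and the defender's cost in this equilibrium are
\[
V(q)=G'\big(\tfrac q{1-q}\big),\qquad U(q)=(1-q)\,G\big(\tfrac q{1-q}\big).
\]
In particular, $V,U\in C^2((0,p))$.

(2) Every Markov equilibrium $((\tilde q_t)_{t\ge0},\tilde S,\tilde\alpha)$ has $\tilde S=[p,1]$ and $\tilde\alpha=\alpha$ on $[0,p]$.

(3) For each $q_0\in(0,1)$, every Nash equilibrium $(\Delta,\tau)$ in the strategies of Section 2 satisfies, almost surely, $\tau=\tau_p$ and $\Delta_t=\hD_t$ for almost every $t<\tau_p$.
\end{theorem}

The proof is given in Section 4.

\begin{remark}
Parts (1) and (2) contain \cite[Theorem 3.1]{HC}. As in the footnote to that theorem, uniqueness does not cover the intensity on $(p,1]$, where the defender has already stopped. Unlike that theorem, part (2) assumes nothing about the value functions of the competing equilibrium. Part (3) also drops the Markov and Lipschitz requirements.
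\end{remark}

\section{Proof of Theorem \ref{main}}

Until the last paragraph of this section, we fix $q_0\in(0,1)$. For a strategy $\Delta$, let
\[
\rho^\Delta:=\inf\{t\ge0:Z_t^\Delta\ge\oz\}.
\]
This is the threshold rule of a defender who knows that an attacker would use $\Delta$. Note that $\hD=\beta(Z)$, $Z^{\hD}=Z$ and $\rho^{\hD}=\tau_p$. The following lemma is used both for existence (Proposition \ref{existence}) and for uniqueness (Proposition \ref{uniqueness}).

\begin{lemma}\label{bounds}
(1) For every $\tau$, we have $J(\hD,\tau)\ge G(z_0)$. Equality holds if and only if $\tau=\tau_p$ almost surely.

(2) For every $\Delta$, we have $J(\Delta,\rho^\Delta)\le G(z_0)$. Equality implies that, almost surely, $\Delta_t=\hD_t$ for almost every $t<\tau_p$.
\end{lemma}

\begin{proof}
It\^o's formula holds for $C^1$ functions with a locally Lipschitz derivative \cite[Section 3.7]{KS}, and $G$ is such a function on $(0,\infty)$. By \eqref{ZDelta} and \eqref{H},
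\[
d\big(e^{-rt}G(Z^\Delta_t)\big)+e^{-rt}Z^\Delta_t\Delta_t\,dt
=e^{-rt}H(Z^\Delta_t,\Delta_t)\,dt+\sigma^{-2}e^{-rt}Z_t^\Delta G'(Z^\Delta_t)\Delta_t\,dY_t .
\]
The stochastic integral is a $\PP^0$-martingale, as its integrand is bounded. We integrate up to $\tau\wedge n$, take expectations and let $n\to\infty$. Dominated convergence applies, because $G$ and $H(z,\delta)-z\delta$ are bounded and $\E^0[Z_t^\Delta]=z_0$. Comparing the result with \eqref{J}, we obtain for all $\Delta$ and $\tau$
\begin{equation}\label{identity}
J(\Delta,\tau)=G(z_0)+\E^0\Big[\int_0^\tau e^{-rt}H(Z_t^\Delta,\Delta_t)\,dt\Big]+\E^0\Big[e^{-r\tau}\big(l-G(Z_\tau^\Delta)\big)\Big].
\end{equation}

(1) Take $\Delta=\hD$. By Proposition \ref{solution}, both expectations in \eqref{identity} are nonnegative, and both vanish for $\tau=\tau_p$. Conversely, suppose that both vanish. The second gives $Z_\tau\ge\oz$ on $\{\tau<\infty\}$, so $\tau\ge\tau_p$. The first shows that $Z$ spends zero time in $[\oz,\infty)$ before $\tau$. Under $\PP^0$, the martingale $Z$ is a Brownian motion run with the clock $\langle Z\rangle$ \cite[Section 3.4]{KS}, and this clock is strictly increasing since $\beta>0$. Hence, on $\{\tau_p<\infty\}$, the process $Z$ exceeds $\oz$ in every interval $(\tau_p,\tau_p+\varepsilon)$, and by continuity it does so for a positive amount of time. Thus $\tau\le\tau_p$.

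(2) Take $\tau=\rho^\Delta$. The second expectation in \eqref{identity} vanishes, and the first is nonpositive by Proposition \ref{solution}(2). Equality forces $\Delta_t=\beta(Z_t^\Delta)$ for almost every $t<\rho^\Delta$. Then $Z^\Delta$ solves \eqref{Z} up to $\rho^\Delta$, so $Z^\Delta=Z$ up to that time by pathwise uniqueness. It follows that $\rho^\Delta=\tau_p$, and that $\Delta_t=\hD_t$ for almost every $t<\tau_p$.
\end{proof}

\begin{proposition}\label{existence}
The pair $(\hD,\tau_p)$ is a Nash equilibrium, with $J(\hD,\tau_p)=G(z_0)$ and $\Pi(\hD,\tau_p)=G'(z_0)$.
\end{proposition}

\begin{proof}
{\bf Checking the defender's optimality.} This is Lemma \ref{bounds}(1).

\medskip

{\bf Checking the attacker's optimality.} If $z_0\ge\oz$, then $\tau_p=0$ and every strategy earns $0=G'(z_0)$. Let $z_0<\oz$, fix a strategy $\Delta$, and consider the bounded process
\[
N_t:=e^{-r(t\wedge\tau_p)}G'(Z_{t\wedge\tau_p})+\int_0^{t\wedge\tau_p}e^{-rs}\Delta_s\,ds .
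\]
Under $\PP^\Delta$, we have $dZ_t=\sigma^{-2}Z_t\beta(Z_t)(\Delta_t\,dt+\sigma\,dW_t)$. Write $z=Z_t$, $\beta=\beta(Z_t)$ and $\delta=\Delta_t$. Before $\tau_p$, the drift of $N$ is $e^{-rt}$ times
\[
\delta+\frac{z\beta\delta}{\sigma^2}\,G''+\frac{z^2\beta^2}{2\sigma^2}\,G'''-rG'
=H_z(z,\beta)+\frac{\delta-\beta}{z}\,H_\delta(z,\beta).
\]
The first term on the right is zero by \eqref{envelope}. The second is nonpositive, because $\beta$ maximizes $H(z,\cdot)$ on $[0,M]$, and it is zero when $\delta=\beta$. Being bounded, $N$ is therefore a $\PP^\Delta$-supermartingale, and a martingale when $\Delta=\hD$. Since $G'(\oz)=0$, we conclude that $\Pi(\Delta,\tau_p)=\E^\Delta[N_\infty]\le G'(z_0)$, with equality for $\Delta=\hD$.
\end{proof}

\begin{proposition}\label{uniqueness}
If $(\Delta,\tau)$ is a Nash equilibrium, then almost surely $\tau=\tau_p$ and $\Delta_t=\hD_t$ for almost every $t<\tau_p$.
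\end{proposition}

\begin{proof}
By \eqref{J}, the attacker cannot raise $J$ by switching to $\hD$, and the defender cannot lower $J$ by switching to $\rho^\Delta$.\footnote{Nothing changes if the attacker is restricted to strategies for which \eqref{Y} has a strong solution. The only deviation of hers that we use is $\hD$. It has this property, since $dZ_t=\sigma^{-2}Z_t\beta(Z_t)(\theta\beta(Z_t)dt+\sigma dW_t)$ has Lipschitz coefficients.} With Lemma \ref{bounds}, this gives
\[
G(z_0)\le J(\hD,\tau)\le J(\Delta,\tau)\le J(\Delta,\rho^\Delta)\le G(z_0).
\]
Equality holds throughout, and the two equality cases of Lemma \ref{bounds} give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (3) is Proposition \ref{uniqueness}.

For part (1), $\alpha$ is admissible by Proposition \ref{solution}, and consistency holds by the construction \eqref{Z}. Proposition \ref{existence} gives both optimality conditions and both values for $q_0\in(0,1)$. If $q_0=0$, the defender never stops and pays nothing, while the intensity $\alpha(0)=M$ earns the largest possible profit $M/r=G'(0)$. If $q_0=1$, he stops at once and pays nothing, and every attack earns zero.

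For part (2), note that $((\tilde\alpha(\tilde q_t))_{t\ge0},\tau_{\tilde S})$ is a Nash equilibrium for each $q_0\in(0,1)$, so part (3) applies to it. As $\tilde S$ is closed, $\tau_{\tilde S}=0$ if and only if $q_0\in\tilde S$. Hence $\tilde S\cap(0,1)=[p,1)$. Closedness gives $1\in\tilde S$. Also $0\notin\tilde S$, since at $q_0=0$ stopping at once costs $l$ and never stopping costs nothing. Finally, let $q_0\in(0,p)$. Then $\tau_p>0$, and the continuous processes $\tilde\alpha(\tilde q_t)$ and $\alpha(q_t)$ agree for almost every $t<\tau_p$. Letting $t\downarrow0$ gives $\tilde\alpha(q_0)=\alpha(q_0)$. By continuity, $\tilde\alpha=\alpha$ on $[0,p]$.
\end{proof}

\section{Concluding Remark}

The explicit formulas serve only to establish Proposition \ref{solution}. The rest of the proof rests on \eqref{J}: for a fixed stopping rule, the attacker affects the defender's cost only through her own profit. This property fails if blocking a true attacker is also costly, as in \cite{ELO}, or if the two players discount at different rates. We make no claim about uniqueness in those games.

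\end{document}
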